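\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{\bf Over-the-Air Formation Control with Uniformly Positive Self-Weights:
A Tight Doubly Logarithmic Communication-Rate Condition for Teams of Fixed Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how long $n$ heterogeneous planar agents must wait between
over-the-air consensus updates to be sure of reaching a formation. The agents
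track constant references exponentially, and every product of $L$ consecutive
mixing matrices contracts disagreement by a factor $1-\mu$. Epp, Molinari and
Raisch showed that about $\ln(L/\mu)$ tracking time constants suffice. We prove
that, if all self-weights are at least $\eta\in(0,1/2]$ and $\mu\le1/2$, the
worst-case requirement is $(n-2)\ln\ln(L/\mu)+O(1)$ time constants, where
$n\ge3$, $\eta$ and the tracking constants are fixed. The sufficient condition
is explicit, and a diverging team of identical agents gives the matching lower
bound. For teams of arbitrary size, the tolerable relative tracking error has
exact order $\sqrt{\eta\mu/L}+\mu/L$ when $L/\mu$ is large. Without a bound on
the self-weights, the earlier condition is asymptotically optimal as
$\mu\to0$. Agents can enforce such a bound by aiming short of their references.
For this geometry-aware setting and fixed $n$, we replace a loss that is
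exponential in $L$ by a polynomial one.
\end{abstract}

\section{Introduction}
Teams of mobile robots often coordinate through consensus. Each robot averages
data from its neighbors and moves toward the result. If the data are positions
shifted by prescribed displacements, agreement means that the team is in
formation~\cite{ren}.

A wireless channel can do the averaging itself, because simultaneous signals
add up at the receiver~\cite{goldenbaum}. Formation control based on such
over-the-air (OTA) computation was developed for single integrators
in~\cite{molinari}. Robots with richer dynamics need not travel in straight
lines. An update may then find them outside the convex hull of the previous
shifted positions, and repeated updates can destabilize the team. Sufficient
conditions for nonholonomic fleets were given in~\cite{borzone}.

The closest work is that of Epp, Molinari and Raisch~\cite{epp}, whose model we
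adopt. Suppose that agents track with overshoot at most $\hat C$ and rate at
least $\check\lambda$, and that updates are at least $\check T$ apart. The
relative tracking error at the next update is then bounded by a number
$\hat\beta\le\hat Ce^{-\check\lambda\check T}$. If any $L$ consecutive mixing
matrices contract disagreement by $1-\mu$, the proof of
\cite[Theorem~1]{epp} gives convergence for
\begin{equation}\label{eq:old}
 \hat\beta<\tfrac12\big((1+\mu)^{1/L}-1\big).
\end{equation}
In terms of the mixing time $N=L/\mu$, this asks for an interval of at least
$\check\lambda^{-1}\ln(2\hat CN)$. We know of no better guarantee for this model.

This paper determines the dependence on $N$ when every agent gives its own
position a weight of at least $\eta>0$. Our main result, Theorem~\ref{thm:main},
is that
\begin{equation}\label{eq:new}
 \check T\ge\frac1{\check\lambda}\Big[\ln\frac{\hat C}{\eta}
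 +(n-2)\ln\Big(2+\frac{\ln N}{n}\Big)+6n\Big]
\end{equation}
suffices. For fixed $n$ and $\eta$, the tolerable error thus grows from order
$1/N$ to order $(\ln N)^{-(n-2)}$. For $\eta,\mu\le1/2$, the bracket is optimal
up to an additive term $9n+\ln(1/\eta)$. The bound on the self-weights is not a
hypothesis of \cite[Theorem~1]{epp}, but it holds under the usual lower bound
on nonzero weights, which \cite{epp} invokes to justify the mixing assumption.
We show that it cannot be dropped. We also give conditions that do not depend
on $n$, and we strengthen the geometry-aware \cite[Theorem~2]{epp}.

The exponent $n-2$ has a precedent in complexity theory. Following Brody and
Verbin~\cite{brody}, Steinberger~\cite{steinberger} showed that read-once
branching programs of width $n$ and length $N$ need a bias of order
$(\log N)^{-(n-2)}$ to tell coins apart; see also~\cite{cohen,steinke}. Our
counterexample is a complex-valued version of the nested AND--OR amplification
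used in that area~\cite{valiant,brody}. The coin theorems perturb
probabilities, so all averages stay in the convex hull. Planar tracking errors
leave the hull, and our convergence proof takes a different route, through a
time-varying convex Lyapunov function. The device of summing a power of the
step lengths and then tuning the exponent is borrowed from Chazelle's
$s$-energy~\cite{chazelle}.

Sections~\ref{sec:prelim} to~\ref{sec:control} describe the agents, the channel
and the closed loop. Section~\ref{sec:analysis} contains the results and their
proofs. Section~\ref{sec:num} compares the conditions numerically, and
Section~\ref{sec:concl} lists open questions.

\subsection*{Notation}
For $x=(x_1,\dots,x_n)$ with entries in $\R$ or $\R^2$, let
$\Delta(x)=\max_{i,j}\|x_i-x_j\|$ and $[Ax]_i=\sum_j[A]_{ij}x_j$. The
coefficient of ergodicity of a row-stochastic matrix is
\[
 \tau_1(A)=1-\min_{i,j}\sum_l\min\{[A]_{il},[A]_{jl}\}.
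\]
It satisfies $\tau_1(AB)\le\tau_1(A)\tau_1(B)$ and
$\Delta(Ax)\le\tau_1(A)\Delta(x)$ \cite{seneta}; the planar case follows by
projecting onto lines. We write $1_n$ for the all-ones vector, $\ind_Q$ for the
indicator of a set $Q$, and $\iu$ for the imaginary unit. The class
$\mathcal C$ consists of the differentiable functions $\R\to\R$ whose
derivative is locally absolutely continuous. Inequalities for second
derivatives hold almost everywhere.

\section{Preliminaries}\label{sec:prelim}
Consider $n\ge2$ agents with uncoupled dynamics and positions
$p_i(t)\in\R^2$. They communicate at times $t_k$, $k\in\N_0$, with
$t_{k+1}-t_k\ge\check T>0$. We abbreviate $p_{i,k}=p_i(t_k)$.

\begin{assumption}\label{as:track}
Agent $i$ has constants $C_i\ge1$ and $\lambda_i>0$ such that, when it is given
a constant reference $r$ at time $t_k$, its controller achieves
\[
 \|p_i(t)-r\|\le C_ie^{-\lambda_i(t-t_k)}\|p_{i,k}-r\|,
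 \qquad t\in[t_k,t_{k+1}].
\]
\end{assumption}

Put $\beta_i=C_ie^{-\lambda_i\check T}$, $\hat\beta=\max_i\beta_i$,
$\hat C=\max_iC_i$ and $\check\lambda=\min_i\lambda_i$. Given displacements
$d_i\in\R^2$, we say that the \emph{formation is achieved} if all
$p_i(t)-d_i$ converge to one fixed point.

\section{Communication Model}
At time $t_k$, agent $i$ receives the sum of the values sent by its neighbors,
weighted by unknown gains $\xi_{ij,k}\in(0,1]$. Every agent is its own
neighbor, and $\xi_{ij,k}=0$ for non-neighbors. An additional broadcast of the
constant $1$ lets the receiver normalize~\cite{molinari,epp}. It obtains a
convex combination with weights $h_{ij,k}=\xi_{ij,k}/\sum_l\xi_{il,k}$. These
form a row-stochastic matrix $H_k$. Let $\Phi(k,j)=H_{k-1}\cdots H_j$ and
$\Phi(k,k)=I_n$.

\begin{assumption}\label{as:mix}
For some $L\in\N$ and $\mu\in(0,1]$, we have $\tau_1(\Phi(k+L,k))\le1-\mu$ for
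every $k$.
\end{assumption}

Throughout, $N=L/\mu$, and $\eta\in[0,1)$ is a number with
\begin{equation}\label{eq:self}
 h_{ii,k}\ge\eta\qquad\text{for all }i,k.
\end{equation}
The graphs may be directed, and the nonzero off-diagonal weights may be
arbitrarily small.

\section{Control Strategy}\label{sec:control}
We use the protocol of \cite{epp} without change.

\subsection*{Jump Dynamics}
At $t_k$, agent $i$ broadcasts $x_{i,k}=p_{i,k}-d_i$ and sets its reference to
$r_{i,k}=d_i+[H_kx_k]_i$. The commanded displacement is
$u_{i,k}=r_{i,k}-p_{i,k}=[H_kx_k]_i-x_{i,k}$.

\subsection*{Flow Dynamics}
The agent tracks $r_{i,k}$ until $t_{k+1}$. By Assumption~\ref{as:track},
\begin{equation}\label{eq:rec}
 x_{k+1}=H_kx_k+w_k,\qquad\|w_{i,k}\|\le\beta_i\|u_{i,k}\|.
\end{equation}

\section{Convergence Analysis}\label{sec:analysis}
Write $\Delta_k=\Delta(x_k)$. We have $\|u_{i,k}\|\le(1-h_{ii,k})\Delta_k$, and
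hence $\|p_i(t)-p_{i,k}\|\le(1+\hat C)\Delta_k$ on $[t_k,t_{k+1}]$. The
formation is therefore achieved whenever $\Delta_k$ decays geometrically. We
first obtain such decay independently of $n$. We then prove \eqref{eq:new},
construct matching counterexamples, and treat the geometry-aware setting.

\subsection*{General Convergence Conditions}

\begin{theorem}\label{thm:general}
Under Assumptions~\ref{as:track} and~\ref{as:mix}, the formation is achieved if
\begin{equation}\label{eq:a}
 \sup_{i,k}\beta_i(1-h_{ii,k})<\frac1{2N},
\end{equation}
or if $\eta>0$ and
\begin{equation}\label{eq:b}
 \hat\beta^2<\frac{\eta}{1-\eta}
 \Big[\Big(1+\frac{\mu}{4-2\mu}\Big)^{1/L}-1\Big].
\end{equation}
\end{theorem}

\begin{proof}
Let $\delta$ be the supremum in \eqref{eq:a}, and let
$g_l=(1-\mu)^{\lfloor l/L\rfloor}$, so that $\sum_{l\ge0}g_l=N$. Iterating
\eqref{eq:rec} gives
\[
 \Delta_k\le g_k\Delta_0+2\delta\sum_{j<k}g_{k-1-j}\Delta_j .
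\]
Under \eqref{eq:a}, there is $\vartheta>1$ for which
$S=\sum_lg_l\vartheta^{l+1}$ is finite and $2\delta S<1$. Induction yields
$\vartheta^k\Delta_k\le S\Delta_0/(1-2\delta S)$.

Now assume \eqref{eq:b} and put $\kappa=\hat\beta^2(1-\eta)/\eta$. Fix $i,k$, and
let $\bar x=[H_kx_k]_i$ and $v=\sum_jh_{ij,k}\|x_{j,k}-\bar x\|^2$. By the
Cauchy--Schwarz inequality,
\[
 \|u_{i,k}\|^2\le(1-\eta)\sum_jh_{ij,k}\|x_{j,k}-x_{i,k}\|^2
 =(1-\eta)(v+\|u_{i,k}\|^2).
\]
Thus $\|w_{i,k}\|^2\le\kappa v$, and for every $c\in\R^2$,
\[
 \|x_{i,k+1}-c\|^2\le\big(\|\bar x-c\|+\sqrt{\kappa v}\big)^2
 \le(1+\kappa)\sum_jh_{ij,k}\|x_{j,k}-c\|^2 .
\]
Let $\Pi=\Phi(k+L,k)$, $m_i=[\Pi x_k]_i$,
$v_i=\sum_j[\Pi]_{ij}\|x_{j,k}-m_i\|^2$ and $\Theta=(1+\kappa)^L$. After $L$
steps,
\[
 \|x_{i,k+L}-c\|^2\le\Theta\big(\|m_i-c\|^2+v_i\big).
\]
The choice $c=m_i-(x_{i,k+L}-m_i)/(\Theta-1)$ gives
$\|x_{i,k+L}-m_i\|^2\le(\Theta-1)v_i$.

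Normalize $\Delta_k=1$. For agents $i,l$, the number $y=\|m_i-m_l\|$ is at most
$1-\mu$, and
\[
 y^2+v_i+v_l=\sum_{j,j'}[\Pi]_{ij}[\Pi]_{lj'}\|x_{j,k}-x_{j',k}\|^2\le1 .
\]
Consequently,
\[
 \Delta_{k+L}\le\max_{0\le y\le1-\mu}\Big(y+\sqrt{2(\Theta-1)(1-y^2)}\Big).
\]
Condition \eqref{eq:b} says that $2(\Theta-1)<\mu/(2-\mu)$, and the latter is at
most $(1-y)/(1+y)$ on this interval. The maximum is therefore a constant
below~$1$.
\end{proof}

Since $(1+\mu)^{1/L}-1\le\mu/L$, condition \eqref{eq:old} implies \eqref{eq:a}.
Since $\ln(1+\mu/4)\ge\mu/5$, condition \eqref{eq:b} holds whenever
$\hat\beta<\sqrt{\eta/(5N)}$.

\subsection*{Doubly Logarithmic Convergence Condition}
The errors in \eqref{eq:rec} are proportional to the commanded displacements,
so we bound how much displacement can accumulate. Averaging lowers the value of
a convex function. The first lemma shows that this decrease controls the
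displacement if the function is strongly curved wherever two agents are close.

Fix $\alpha\in(0,1/2]$. For $z\in\R^n$ and $y\in\R$, let $D_z(y)$ be the second
smallest of $|y-z_1|,\dots,|y-z_n|$. Entries are always counted with
multiplicity.

\begin{lemma}\label{lem:jensen}
Let $a$ be a probability vector and $\bar z=\sum_ja_jz_j$. Suppose that
$\psi\in\mathcal C$ satisfies $\psi''\ge D_z^{\alpha-1}$ on an interval
containing all $z_j$. Then, for every $i$,
\[
 \sum_ja_j\psi(z_j)-\psi(\bar z)\ge\frac{a_i}2|\bar z-z_i|^{1+\alpha}.
\]
\end{lemma}

\begin{proof}
By Taylor's formula, the left side is $\int\psi''g$, where
\[
 g(y)=\sum_ja_j(y-z_j)_+\quad(y\le\bar z),\qquad
 g(y)=\sum_ja_j(z_j-y)_+\quad(y\ge\bar z).
\]
The function $g$ is continuous and nonnegative, and it vanishes outside the
convex hull of the entries. By symmetry we may assume $u=\bar z-z_i>0$. Let
$z_l$ be the smallest entry with $z_l\ge\bar z$, and put $\delta=z_l-z_i\ge u$.
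We have $g(y)\ge a_i(y-z_i)$ on $[z_i,\bar z]$, and $g$ is affine on
$[\bar z,z_l]$. Hence $\int_{z_i}^{z_l}g\ge a_iu\delta/2$. On $[z_i,z_l]$ we
also have $D_z\le\delta$. Therefore
$\int\psi''g\ge a_iu\delta^\alpha/2\ge a_iu^{1+\alpha}/2$.
\end{proof}

The curvature has to follow the agents as they move, and relocating it must not
raise the function at any agent. The next lemma achieves this at the cost of
one factor $120/\alpha$ per agent. A \emph{cell} is a compact interval $Q$ of
radius $\rho>0$. Its \emph{enlargement} $Q^*$ is the concentric open interval of
radius $6\rho$. Let $\Gamma_m=(120/\alpha)^{m-1}$.

\begin{lemma}\label{lem:bump}
Let $m\ge1$, and let $Q$ be a cell of radius $\rho$. Suppose that each of
$z_0,\dots,z_K\in\R^n$ has at most $m$ entries in $Q^*$. Then there are
nonnegative $\varphi_0,\dots,\varphi_K\in\mathcal C$, vanishing outside $Q^*$,
such that
\begin{align}
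 \varphi_{k+1}(z_{i,k+1})&\ge\varphi_k(z_{i,k+1})
 &&\text{for all $i$ and $k<K$},\label{eq:mono}\\
 \varphi_k''&\le\Gamma_m\rho^{\alpha-1}\ind_{Q^*}-D_{z_k}^{\alpha-1}\ind_Q
 &&\text{for all $k\le K$}.\label{eq:curv}
\end{align}
These functions also satisfy
\begin{equation}\label{eq:size}
 \varphi_k\le18\Gamma_m\rho^{1+\alpha},\qquad
 |\varphi_k'|\le12\Gamma_m\rho^\alpha,\qquad
 \int|\varphi_k''|\le24\Gamma_m\rho^\alpha .
\end{equation}
\end{lemma}

\begin{proof}
Both $\varphi_k$ and $\varphi_k'$ vanish at the ends of $Q^*$, so
\eqref{eq:size} follows by integrating \eqref{eq:curv}. We prove the rest by
induction on $m$. For $m=1$ we have $D_{z_k}\ge5\rho$ on $Q$, and
$\varphi_k=0$ works. Let $m\ge2$. By translation and scaling, assume
$Q=[-1,1]$.

\emph{Step 1: children of a center.}
Let $c\in Q$ and $\rho_j=0.9^j/10$ for $j\in\N_0$. The \emph{children} of $c$
are those of the cells
\[
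 c+[18\rho_j,20\rho_j],\qquad c-[18\rho_j,20\rho_j]
\]
that meet $Q$. They cover $Q\setminus\{c\}$. The enlargement of a child of
radius $\rho_j$ lies on the same side of $c$ as the child, and its points $y$
satisfy
\begin{equation}\label{eq:child}
 13\rho_j<|y-c|<25\rho_j\le5/2 .
\end{equation}
In particular, it lies in $Q^*$. Since $0.9^7<13/25$, each point lies in at most
seven of these enlargements.

\emph{Step 2: epochs.}
We divide the time indices into consecutive epochs, each with a fixed center.
At the first time $k$ of an epoch, pick an entry of $z_k$ in $Q^*$ and let $c$
be the point of $Q$ nearest to it. If there is no such entry, let $c=0$. The
chosen entry either equals $c$ or lies on the side of $c$ facing away from $Q$.
It thus belongs to no enlarged child, and every enlarged child contains at most
$m-1$ entries. The epoch lasts as long as this last property holds. The first
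time at which it fails starts the next epoch.

\emph{Step 3: construction within an epoch.}
Apply the induction hypothesis to each child over the epoch, and let $F_k$ be
the sum of the resulting functions. By \eqref{eq:size} and
$\sum_j\rho_j^\alpha<\infty$, we have $F_k\in\mathcal C$. Using
\eqref{eq:child}, the overlap bound and $7\cdot18/13<10$, we obtain
\begin{align}
 0\le F_k(y)&\le10\,\Gamma_{m-1}|y-c|^{1+\alpha},\label{eq:F0}\\
 F_k''(y)&\le175\,\Gamma_{m-1}|y-c|^{\alpha-1}\ind_{\{|y-c|<5/2\}}
 -D_{z_k}(y)^{\alpha-1}\ind_Q(y).\label{eq:F2}
\end{align}
Define
\[
 b(y)=\int_{|y|}^5v^\alpha\big(1-(v/5)^{1-\alpha}\big)\,dv\quad(|y|\le5),
 \qquad b(y)=0\quad(|y|>5).
\]
Then $b\in\mathcal C$, $b\ge0$, and $b''(y)=5^{\alpha-1}-\alpha|y|^{\alpha-1}$
for $0<|y|<5$. With $\Lambda=250\,\Gamma_{m-1}/\alpha$, set
\[
 \varphi_k(y)=\Lambda b(y-c)+F_k(y).
\]
This function is nonnegative and vanishes outside $Q^*$. The negative term of
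$\Lambda b''$ absorbs the first term of \eqref{eq:F2}. The positive term is at
most $\Lambda/\sqrt5\le\Gamma_m$. This proves \eqref{eq:curv}. Within an epoch,
\eqref{eq:mono} is inherited from the children.

\emph{Step 4: change of epoch.}
Suppose that time $k+1$ starts an epoch with center $c'$. Then the old center
$c$ has a child $R$, of some radius $\rho_j$, such that $R^*$ contains $m$
entries of $z_{k+1}$. These are all the entries in $Q^*$. At the other entries,
both sides of \eqref{eq:mono} vanish. The interval $R^*$ meets $Q$ and contains
the entry that defines $c'$, so $c'\in R^*$.

Let $y\in R^*$ and $\delta=|y-c|$. By \eqref{eq:child}, $\delta<5/2$ and
$|y-c'|<12\rho_j<12\delta/13$. Since $\alpha\le1/2$,
\[
 b(y-c')-b(y-c)\ge(1-2^{-1/2})\int_{12\delta/13}^{\delta}v^\alpha\,dv
 \ge\frac{\delta^{1+\alpha}}{50}.
\]
Together with $\Lambda\ge500\,\Gamma_{m-1}$ and \eqref{eq:F0}, this gives
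\[
 \varphi_{k+1}(y)\ge\Lambda b(y-c')\ge\Lambda b(y-c)+F_k(y)=\varphi_k(y).
 \qedhere
\]
\end{proof}

Until the disagreement has halved, no short interval can contain the whole
team. We can therefore use Lemma~\ref{lem:bump} with $m=n-1$, which produces the
exponent $n-2$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:track} and~\ref{as:mix} hold, and let \eqref{eq:self}
hold with $\eta>0$. Suppose that
\begin{equation}\label{eq:c}
 \hat\beta\le\eta\,e^{-6n}\Big(2+\frac{\ln N}n\Big)^{-(n-2)},
\end{equation}
which is the case under \eqref{eq:new}. Then for every $k$ there is
$k'\in(k,k+3N]$ with $\Delta_{k'}\le\Delta_k/2$, and the formation is achieved.
\end{theorem}

\begin{proof}
Put
\[
 \alpha=\Big(2+\frac{\ln N}n\Big)^{-1},\qquad\Gamma=\Gamma_{n-1},\qquad
 M=L\lceil2/\mu\rceil\le3N .
\]
Any product of $M$ consecutive matrices has $\tau_1\le e^{-2}<1/4$. Moreover,
$M^\alpha\le\sqrt3\,e^n$ and $10^4\sqrt3\,e^n120^{n-2}\le e^{6n}$. Hence
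\eqref{eq:c} implies
\begin{equation}\label{eq:small}
 \hat\beta\,\Gamma M^\alpha\le10^{-4}\eta .
\end{equation}
Since $\Delta_{k+1}\le(1+2\hat\beta)\Delta_k$, the halving claim implies
geometric decay. Suppose that the claim fails. After shifting time and scaling,
$\Delta_0=1$ and $\Delta_k>1/2$ for all $k\le M$.

Define accumulated errors by $E_0=0\in\R^n$ and
$E_{i,k+1}=[H_kE_k]_i+\hat\beta\|u_{i,k}\|$. Induction on $k$ in \eqref{eq:rec}
gives
\begin{equation}\label{eq:dev}
 \|x_{i,k}-[\Phi(k,j)x_j]_i\|\le E_{i,k},\qquad0\le j\le k .
\end{equation}
We show by induction that $E_{i,k}\le1/16$ for all $i$ and all $k\le M$. Then
\eqref{eq:dev} yields $\Delta_M\le1/4+1/8$, a contradiction. So let
$1\le k\le M$, and assume the bound at all earlier times.

\emph{Step 1: coordinates.}
By \eqref{eq:dev}, $\Delta_{k-1}\le9/8$. This gives the preliminary bound
$E_{i,k}\le1/16+9\hat\beta/8\le1/12$. Choose orthonormal axes at $45^\circ$ to a
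pair of points realizing $\Delta_k$. Let $z_j\in\R^n$ be either of the two
coordinate vectors of $x_j$. For $j\le k$, \eqref{eq:dev} shows that
\[
 \Delta(z_j)\ge\Delta(z_k)-\tfrac16>\tfrac1{\sqrt8}-\tfrac16>\tfrac16 .
\]
It also shows that all entries of $z_0,\dots,z_k$ lie in one interval $J$ of
length $7/6$. Let $y_0$ be its midpoint.

\emph{Step 2: Lyapunov functions.}
Divide $J$ into $42$ cells of radius $1/72$. Their enlargements have length
$1/6$, so each contains at most $n-1$ entries of any $z_j$, $j\le k$. Every
point lies in at most six enlargements. Apply Lemma~\ref{lem:bump} with $m=n-1$
to each cell $Q$, and set
\[
 \psi_j(y)=216\,\Gamma(y-y_0)^2-\sum_Q\varphi^Q_j(y).
\]
By \eqref{eq:curv} and \eqref{eq:size}, on $J$ we have
\[
 \psi_j''\ge D_{z_j}^{\alpha-1},\qquad|\psi_j'|\le324\,\Gamma,\qquad
 -\tfrac32\Gamma\le\psi_j\le\tfrac{147}2\Gamma .
\]
For $j<k$, we use \eqref{eq:mono}, the derivative bound and
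Lemma~\ref{lem:jensen} in turn:
\begin{align*}
 \psi_{j+1}(z_{i,j+1})&\le\psi_j(z_{i,j+1})
 \le\psi_j([H_jz_j]_i)+324\,\Gamma\hat\beta\|u_{i,j}\|\\
 &\le\sum_lh_{il,j}\psi_j(z_{l,j})
 -\frac\eta2\big|[H_jz_j]_i-z_{i,j}\big|^{1+\alpha}
 +324\,\Gamma\hat\beta\|u_{i,j}\| .
\end{align*}

\emph{Step 3: closing the induction.}
Let $Y_{i,j}\in[-3\Gamma,147\Gamma]$ be the sum of $\psi_j(z_{i,j})$ over the
two coordinates, each with its own functions $\psi_j$. For $v\ge0$ we have
$v^{1+\alpha}\ge M^{-\alpha}(v-1/M)$. The absolute values of the two
coordinates of $u_{i,j}$ sum to at least $\|u_{i,j}\|$. By \eqref{eq:small},
$648\,\Gamma\hat\beta\le\eta/(4M^\alpha)$. Therefore
\[
 Y_{i,j+1}\le[H_jY_j]_i-\frac{\eta}{4M^\alpha}\|u_{i,j}\|+\frac1M .
\]
The vector $V_j=Y_j+\eta E_j/(4\hat\beta M^\alpha)$ thus satisfies
$V_{j+1}\le H_jV_j+1_n/M$ entrywise. It follows that $V_{i,k}\le147\Gamma+1$, and
\[
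 E_{i,k}\le\frac{4\hat\beta M^\alpha}{\eta}\,151\,\Gamma\le0.0604<\frac1{16}.
 \qedhere
\]
\end{proof}

\subsection*{Tightness of the Conditions}
Fix $n,L,\mu,\eta$ and constants $C\ge1$, $\lambda>0$. Let $T^*$ be the infimum
of all $\check T>0$ that guarantee the formation for all agents with $C_i=C$ and
$\lambda_i=\lambda$, all admissible schedules, all initial positions, and all
channels satisfying Assumption~\ref{as:mix} and \eqref{eq:self}. The
corresponding error threshold is $\beta^*=Ce^{-\lambda T^*}$.

The mechanism behind the main lower bound is as follows. An agent with a small
angular error spirals around its target. By the time it is very close, it has
turned through a much larger angle. If the target now follows this agent, it
inherits the amplified error. Each further agent allows one more amplification.

\begin{theorem}\label{thm:lower}
Let $\mu\le1/2$ and $0\le\eta\le1/2$. Then $\beta^*\le1$, and:
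\begin{enumerate}
\item[(i)] If $n\ge3$ and $\ln N\ge15n$, then
 $\beta^*\le2\big(\frac{5\pi n}{2\ln N}\big)^{n-2}$.
\item[(ii)] If $N\ge8$, then $\beta^*\le4n/N+2\pi\eta/n$.
\item[(iii)] If $n=2$ and $\eta=0$, then
 $\beta^*\le\frac{1-(1-\mu)^{1/L}}{1+(1-\mu)^{1/L}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Identify $\R^2$ with $\mathbb C$ and communicate with period $T$. Put
$\beta=Ce^{-\lambda T}$ and $\gamma=\beta e^{\iu\phi}$, with $\phi\in\R$ to be
chosen. Let every agent be a single integrator that applies
\[
 \dot p=\big(-\lambda+(\ln C+\iu\phi)/T\big)(p-r)
\]
for $T$ time units after each update, and would apply $\dot p=-\lambda(p-r)$ if
no further update came. Such agents satisfy Assumption~\ref{as:track}, also in
the form for all $t\ge\tau$ used in \cite{epp}. The closed loop is
\begin{equation}\label{eq:lin}
 x_{k+1}=H_kx_k+\gamma(x_k-H_kx_k).
\end{equation}
Any instance of \eqref{eq:lin} that does not reach agreement shows
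$\beta^*\le\beta$. The choice $\gamma=1$ gives $\beta^*\le1$ when $C>1$, and for
$C=1$ this bound is trivial. We may therefore assume that the bounds in
(i)--(iii) are below $1$.

Every row-stochastic matrix with positive diagonal is realized by the gains
$\xi_{ij}=h_{ij}$. Put $\epsilon=2/N$. If $\tau_1(H_k)\le1-\epsilon$ for all $k$,
then Assumption~\ref{as:mix} holds, because
$(1-\epsilon)^L\le e^{-2\mu}\le1-\mu$.

\medskip
\emph{Proof of (i).} Set
\[
 \ell=\frac{\ln N}{5n}\ge3,\qquad\beta=2\Big(\frac\pi{2\ell}\Big)^{n-2}<1,
 \qquad\gamma=-\iu\beta,\qquad v=1+\iu\beta .
\]

\emph{Step 1: moves.}
For $a\ne b$, consider the mixing matrix in which agent $a$ gives weight $1/2$
to $b$, every agent other than $a,b$ gives weight $\epsilon$ to $b$, and all
remaining weight is on the diagonal. Its diagonal entries are at least $1/2$,
and $\tau_1\le1-\epsilon$. In \eqref{eq:lin} it fixes $x_b$, multiplies
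$x_a-x_b$ by $1-v/2$, and multiplies every other $x_j-x_b$ by $1-\epsilon v$.

Let $R_{ab}(\omega)$ be the linear map that replaces $x_a$ by
$x_b+\omega(x_a-x_b)$ and fixes the other entries. Up to a common translation
and the common factor $1-\epsilon v$, the update above is $R_{ab}(\omega_0)$,
where
\[
 \omega_0=\frac{1-v/2}{1-\epsilon v},\qquad|\omega_0|\le\frac34 .
\]
We call both $R_{ab}(\omega_0)$ and the \emph{copy} $R_{ab}(0)$ \emph{moves}.
Step~5 removes the copies and restores the common factor.

\emph{Step 2: nesting.}
Say that $\omega$ is \emph{realizable with $m$ helpers in $P$ moves} if, for any
$a\ne b$ and any $m$ other agents, some sequence of at most $P$ moves displaces
only $a$ and these helpers, and multiplies $x_a-x_b$ by $\omega$ for all initial
positions.

In that case $1-\omega^q$ is realizable with $m+1$ helpers in $qP+2$ moves, for
every $q\in\N$. Indeed, let a helper $j$ copy $b$. Use the other $m$ helpers $q$
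times to reach $x_j-x_a=\omega^q(x_b-x_a)$. Then let $a$ copy $j$.

\emph{Step 3: amplification.}
We construct numbers $\omega_m=e^{-\chi_m}$, realizable with $m$ helpers in
$e^{2\ell m}$ moves, such that $\theta_m=|\arg\chi_m|$ and $\chi_m$ satisfy
\begin{equation}\label{eq:inv}
 \tfrac12e^{-\ell-1}\le|\chi_m|\le1,\qquad
 \frac\pi2\Big(\frac{2\ell}\pi\Big)^{m-(n-2)}\le\theta_m\le\frac{2\pi}3 .
\end{equation}
For $m=0$ take $\chi_0=\int_\epsilon^{1/2}v(1-yv)^{-1}dy$. The argument of the
integrand lies in $[\arctan\beta,2\arctan\beta]\subset[\pi\beta/4,\pi/2]$.
Moreover, $\ln(4/3)\le|\chi_0|\le\sqrt2\ln2<1$. Hence \eqref{eq:inv} holds.

Given $\chi_m$, let $q_m=\lceil\ell/|\chi_m|\rceil$. Then
$\ell\le q_m|\chi_m|\le\ell+1$, and
$q_m+2\le2\ell e^{\ell+1}+3\le e^{2\ell}$. We stop if
$q_m|\im\chi_m|\ge\pi/2$. Otherwise $\sin\theta_m<\pi/6<\sin(2\pi/3)$, so
$\theta_m<\pi/2$ and
\begin{equation}\label{eq:angle}
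 \frac{2\ell}\pi\theta_m\le\ell\sin\theta_m\le q_m|\im\chi_m|<\frac\pi2 .
\end{equation}
By \eqref{eq:inv}, this is possible only if $m<n-3$. The number
$\zeta=\omega_m^{q_m}$ then satisfies
\[
 e^{-\ell-1}\le|\zeta|\le e^{\pi/2-\ell}<\tfrac14,\qquad
 |\arg\zeta|=q_m|\im\chi_m| .
\]
Set $\omega_{m+1}=1-\zeta$ and $\chi_{m+1}=\zeta\int_0^1(1-y\zeta)^{-1}dy$. The
integral is within $1/3$ of $1$, and its imaginary part has the sign of
$\im\zeta$. Therefore $\frac23|\zeta|\le|\chi_{m+1}|\le\frac43|\zeta|$ and
\[
 |\arg\zeta|\le\theta_{m+1}\le\frac\pi2+\arcsin\frac13<\frac{2\pi}3 .
\]
With \eqref{eq:angle}, this gives \eqref{eq:inv} for $m+1$. Realizability
follows from Step~2.

\emph{Step 4: expansion.}
The construction stops at some $m\le n-3$. Take the least $q\le q_m$ with
$q|\im\chi_m|\ge\pi/2$. Since $|\chi_m|\le1$, we have $\re\omega_m^q\le0$. Also
$|\omega_m^q|\ge e^{-\ell-1}$, so
\[
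 |1-\omega_m^q|^2\ge1+e^{-2\ell-2}.
\]
By Step~2, $1-\omega_m^q$ is realizable with $n-2$ helpers in $e^{2\ell(n-2)}$
moves. Apply it $\lceil8e^{2\ell+2}\rceil\le60e^{2\ell}$ times with $a=2$ and
$b=1$. Then let agents $3,\dots,n$ copy agent $2$. The total number of moves is
$P\le60e^{2\ell(n-1)}+n\le e^{2\ell n}$, and none of them displaces agent $1$.
On the subspace $x_1=0$, their product is
\[
 G_0x=g\,x_2\,(0,1,\dots,1)^\top,\qquad|g|\ge3 .
\]

\emph{Step 5: removing the copies.}
Replace each copy by $R_{ab}(\omega_0)^{8P}=R_{ab}(\omega_0^{8P})$, and call the
new product $G$. For $|\omega|\le1$ we have $\|R_{ab}(\omega)\|_\infty\le3$.
Exchanging the factors one at a time gives
\[
 \|G-G_0\|_\infty\le2P\,3^{P-1}(3/4)^{8P}\le\tfrac12 .
\]
If $x_1=0$ and $\|x\|_\infty\le2|x_2|$, then $[Gx]_1=0$ and
\[
 |[Gx]_2|\ge(|g|-1)|x_2|\ge2|x_2|,\qquad
 \|Gx\|_\infty\le(|g|+1)|x_2|\le2|[Gx]_2| .
\]
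Starting from $(0,1,\dots,1)^\top$, every application of $G$ thus at least
doubles $|x_2-x_1|$. One application takes at most $8P^2$ updates. The omitted
common factor over these updates has modulus at least
\[
 1-8P^2\epsilon\ge1-16e^{-\ell n}>0.99 .
\]
Under the periodic repetition of this channel sequence, $\Delta_k$ is
unbounded. This proves (i).

\medskip
\emph{Proof of (ii) and (iii).}
Let $H_k=H$ have an eigenvalue $\nu\ne1$, and start at a corresponding
eigenvector. For a suitable phase $\phi$, each step of \eqref{eq:lin} multiplies
it by a number of modulus $|\nu|+\beta|1-\nu|$. Hence
\[
 \beta^*\le\frac{1-|\nu|}{|1-\nu|}.
\]
For (iii), take the symmetric stochastic $2\times2$ matrix with
$\nu=-(1-\mu)^{1/L}$.

For (ii), we use cyclic pursuit with an offset angle (cf.~\cite{pavone}). Let
$S$ be the cyclic shift, $a=1-\eta-\epsilon\ge1/4$, and
$H=\eta I_n+aS+\frac\epsilon n1_n1_n^\top$. Then $\tau_1(H)\le1-\epsilon$, and
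$\nu=\eta+ae^{2\pi\iu/n}$ is an eigenvalue. With
$\delta=2\sin(\pi/n)\in[4/n,2\pi/n]$, we have
\[
 1-|\nu|\le1-|\nu|^2\le2\epsilon+\eta a\delta^2,\qquad|1-\nu|\ge a\delta .
\]
The quotient is at most $4n/N+2\pi\eta/n$.
\end{proof}

\begin{corollary}\label{cor:tight}
For $n\ge2$, $\mu\le1/2$ and $0<\eta\le1/2$,
\[
 -3n\le\lambda T^*-\ln C-(n-2)\ln\Big(2+\frac{\ln N}n\Big)\le6n+\ln\frac1\eta .
\]
For $\mu\le1/2$, $0\le\eta\le1/2$ and $N\ge8$,
\[
 \max\Big\{\frac1{2N},\sqrt{\frac\eta{5N}}\Big\}\le\inf_{n\ge2}\beta^*
 \le\frac8N+11\sqrt{\frac\eta N}.
\]
\end{corollary}

\begin{proof}
The upper bound on $T^*$ is Theorem~\ref{thm:main}. Put $y=(\ln N)/n$. If $n=2$
or $y<15$, the lower bound follows from $\beta^*\le1$ and $\ln17<3$. Otherwise
it follows from Theorem~\ref{thm:lower}(i), since $5\pi/(2y)\le9/(2+y)$ and
$2\cdot9^{n-2}\le e^{3n}$. The second statement combines
Theorem~\ref{thm:general} with Theorem~\ref{thm:lower}(ii) at
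$n=\max\{2,\lceil\sqrt{\eta N}\rceil\}$.
\end{proof}

For fixed $n\ge3$, $\eta\in(0,1/2]$ and $C$, we conclude that
$\lambda T^*=(n-2)\ln\ln N+O(1)$ whenever $\mu\le1/2$. In particular, already
for three agents no single interval length works for all mixing times. On the
other hand, the bounds in \eqref{eq:old} and Theorem~\ref{thm:lower}(iii) both
equal $(1+O(\mu))\mu/(2L)$ as $\mu\to0$. For $\eta=0$, the condition of
\cite{epp} therefore cannot be improved to leading order.

\subsection*{Geometry-Aware Convergence Condition}
Following \cite{epp}, we now require only that each agent approaches some point
of the segment from its position to its reference.

\begin{assumption}\label{as:seg}
There are numbers $0<\check\sigma\le\sigma_{i,k}\le\hat\sigma\le1$ such that,
on $[t_k,t_{k+1}]$, agent $i$ satisfies the inequality of
Assumption~\ref{as:track} with $r$ replaced by
$s_{i,k}=(1-\sigma_{i,k})p_{i,k}+\sigma_{i,k}r_{i,k}$.
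\end{assumption}

\begin{theorem}\label{thm:geo}
Under Assumptions~\ref{as:mix} and~\ref{as:seg}, Theorems~\ref{thm:general}
and~\ref{thm:main} hold with $h_{ii,k}$, $\eta$, $\mu$ and $N$ replaced by
\[
 1-\sigma_{i,k}(1-h_{ii,k}),\qquad1-\hat\sigma(1-\eta),\qquad
 \check\sigma^L\mu,\qquad\check\sigma^{-L}N .
\]
In particular, if $\hat\sigma<1$, then no bound on the self-weights is needed,
and the formation is achieved whenever
\begin{equation}\label{eq:geo}
 \hat\beta\le(1-\hat\sigma)\,e^{-6n}
 \Big(2+\frac{\ln N+L\ln(1/\check\sigma)}n\Big)^{-(n-2)} .
\end{equation}
\end{theorem}

\begin{proof}
Let $\Sigma_k=\diag(\sigma_{1,k},\dots,\sigma_{n,k})$ and
$H_k^\sigma=I_n-\Sigma_k+\Sigma_kH_k$. Then $s_{i,k}=d_i+[H_k^\sigma x_k]_i$. The
closed loop is thus that of Section~\ref{sec:control} with the row-stochastic
matrices $H_k^\sigma$, whose diagonal entries are as stated. As in
\cite[Lemma~1]{epp}, the entrywise bound $H_k^\sigma\ge\check\sigma H_k$ and the
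formula for $\tau_1$ give
$\tau_1(H^\sigma_{k+L-1}\cdots H^\sigma_k)\le1-\check\sigma^L\mu$. Both theorems
now apply.
\end{proof}

The proof of \cite[Theorem~2]{epp} requires
$\sup_{i,k}\sigma_{i,k}\beta_i<\frac12((1+\check\sigma^L\mu)^{1/L}-1)$, which
implies the transformed condition \eqref{eq:a}. For a constant $\sigma<1$, it
allows at most $\hat\beta=\sigma^{L-1}\mu/(2L)$. For fixed $n$ and $\sigma$,
condition \eqref{eq:geo} allows an error of order $(L+\ln(1/\mu))^{-(n-2)}$.

\begin{remark}
An agent satisfying Assumption~\ref{as:track} can track the midpoint of
$p_{i,k}$ and $r_{i,k}$, which enforces $\sigma_{i,k}=1/2$. This needs no
channel knowledge and no extra transmission. With this change, for fixed $n$ and
$L$, an interval that is doubly logarithmic in $1/\mu$ suffices under
Assumptions~\ref{as:track} and~\ref{as:mix} alone.
\end{remark}

\section{Numerical Comparison}\label{sec:num}
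Suppose that all nonzero weights are at least $h$, and that the union of any $B$
consecutive graphs is strongly connected. Because of the self-loops, the set of
agents reached from a given agent grows in every such window until it is the
whole team. We may therefore take $L=(n-1)B$, $\mu=h^L$ and $\eta=h$.

With these values, \eqref{eq:old} asks for an interval that is linear in $B$.
Since $\ln N\le nB\ln(e/h)$, Theorem~\ref{thm:main} asks only for
\[
 \check\lambda\check T\ge\ln(\hat C/h)+(n-2)\ln\big(2+B\ln(e/h)\big)+6n,
\]
which is logarithmic in $B$. Table~\ref{tab} evaluates the formulas; it does not
report simulations. The square-root condition is the best of the three for short
windows, and the doubly logarithmic one for long windows.

\begin{table}[ht]
\centering
\begin{tabular}{r|rrr}
$B$&\eqref{eq:old}, from \cite{epp}&\eqref{eq:b}&\eqref{eq:c}\\\hline
1&13.8&8.4&44.0\\
10&119.7&61.3&50.6\\
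100&1158.2&580.5&59.4
\end{tabular}
\caption{Thresholds for $\check\lambda\check T-\ln\hat C$ with $n=6$ and
$h=0.1$, rounded to one decimal.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:concl}
For a fixed team of $n\ge3$ agents with uniformly positive self-weights, the
time needed between OTA updates is doubly logarithmic in the mixing time. For
$\eta,\mu\le1/2$, the leading coefficient is exactly $n-2$ tracking time
constants. The same analysis gives a geometry-aware condition that degrades only
polynomially in $L$.

We have not optimized the term $6n$, which dominates for moderate mixing times.
Closing the gap between $-3n$ and $6n$ in Corollary~\ref{cor:tight} remains
open, as do the exact dependence on $\eta$ for fixed $n$ and the effect of
receiver noise.

\begin{thebibliography}{99}
\bibitem{ren} W.~Ren, ``Consensus strategies for cooperative control of vehicle
formations,'' \emph{IET Control Theory Appl.}, vol.~1, no.~2, pp.~505--512, 2007.

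\bibitem{goldenbaum} M.~Goldenbaum, H.~Boche, and S.~Sta\'nczak, ``Harnessing
interference for analog function computation in wireless sensor networks,''
\emph{IEEE Trans. Signal Process.}, vol.~61, no.~20, pp.~4893--4906, 2013.

\bibitem{molinari} F.~Molinari and J.~Raisch, ``Efficient consensus-based
formation control with discrete-time broadcast updates,'' in \emph{Proc. IEEE
CDC}, pp.~4172--4177, 2019.

\bibitem{borzone} T.~Borzone, I.-C.~Mor\u{a}rescu, M.~Jungers, M.~Boc, and
C.~Janneteau, ``Hybrid framework for consensus in fleets of non-holonomic
robots,'' in \emph{Proc. ACC}, pp.~4299--4304, 2018.

\bibitem{epp} M.~Epp, F.~Molinari, and J.~Raisch, ``Over-the-air consensus-based
formation control of heterogeneous agents: Communication-rate and geometry-aware
convergence guarantees,'' arXiv:2603.10245, 2026.

\bibitem{brody} J.~Brody and E.~Verbin, ``The coin problem and pseudorandomness
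for branching programs,'' in \emph{Proc. IEEE FOCS}, 2010.

\bibitem{steinberger} J.~Steinberger, ``The distinguishability of product
distributions by read-once branching programs,'' in \emph{Proc. IEEE CCC}, 2013.

\bibitem{cohen} G.~Cohen, A.~Ganor, and R.~Raz, ``Two sides of the coin
problem,'' ECCC Report TR14-023, 2014.

\bibitem{steinke} T.~Steinke, S.~Vadhan, and A.~Wan, ``Pseudorandomness and
Fourier growth bounds for width 3 branching programs,'' arXiv:1405.7028, 2014.

\bibitem{valiant} L.~G.~Valiant, ``Short monotone formulae for the majority
function,'' \emph{J. Algorithms}, vol.~5, pp.~363--366, 1984.

\bibitem{chazelle} B.~Chazelle, ``The total $s$-energy of a multiagent system,''
\emph{SIAM J. Control Optim.}, vol.~49, 2011; arXiv:1004.1447.

\bibitem{seneta} E.~Seneta, \emph{Non-Negative Matrices and Markov Chains},
2nd~ed. Springer, 2006.

\bibitem{pavone} M.~Pavone and E.~Frazzoli, ``Decentralized policies for
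geometric pattern formation and path coverage,'' \emph{J. Dyn. Syst. Meas.
Control}, vol.~129, 2007.
\end{thebibliography}
\end{document}
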